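# A Short Proof of a Learning Bound for Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with many source examples and few target examples can minimize a weighted average of its two empirical risks. Blitzer, Crammer, Kulesza, Pereira and Wortman bounded the target risk of this learner for binary hypothesis classes of finite VC dimension. We give a short proof of their theorem with the constants they first stated. All hypotheses run rejection sampling on a common supply of points, and we count the outcomes. The only results quoted are Hoeffding's bounds and Sauer's lemma. The proof also removes the VC dimension from the unlabeled-data term and gives their bound for multiple sources.

## 1 Introduction

A classifier is often needed in a domain where labels are scarce, while a related domain has plenty. Reviews of books, for instance, say something about how to classify reviews of clothing. Blitzer et al. [4] quantified how much such data can help. Their main result, Theorem 2 of [4], bounds the target risk of a hypothesis that minimizes a convex combination of empirical source and target risk.

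Their proof calls on uniform convergence twice. It is used once for weighted labeled samples, where the passage from one hypothesis to the whole class is left to a standard argument. It is used again for unlabeled samples, over the class of symmetric differences of hypotheses. The usual ghost-sample argument loses a constant factor in Hoeffding's exponent, and in the journal version [2] the labeled-data term is more than four times as large.

We prove the original statement without either uniform convergence theorem. For the unlabeled samples, it is enough to examine one fixed set. For the labeled sample, we apply Markov's inequality to a likelihood ratio evaluated at the learner's output, and we bound the mean of that ratio by counting. No symmetrization, Rademacher average or bounded-differences inequality is needed. Our three theorems are numbered like their counterparts in [4], and complete proofs are in the appendices.

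## 2 A Model of Domain Adaptation

We use the model of [4]. The source and target domains have distributions $\mathcal D_S,\mathcal D_T$ on a space $\mathcal X$ and labeling functions $f_S,f_T:\mathcal X\to[0,1]$. The class $\mathcal H$ consists of functions $h:\mathcal X\to\{0,1\}$ and has finite VC dimension $d$. The source risk is
$$\epsilon_S(h)=\mathbb E_{x\sim\mathcal D_S}|h(x)-f_S(x)|,$$
its empirical version is $\hat\epsilon_S(h)$, and $\epsilon_T,\hat\epsilon_T$ are defined likewise. Let $h_T^*$ minimize $\epsilon_T$ over $\mathcal H$, let $h^*$ minimize $\epsilon_S+\epsilon_T$, and put $\lambda=\epsilon_S(h^*)+\epsilon_T(h^*)$.

The distance between the domains is
$$d_{\mathcal H\Delta\mathcal H}(\mathcal D_S,\mathcal D_T)=2\sup_{h,h'\in\mathcal H}\Big|\Pr_{\mathcal D_S}[h\ne h']-\Pr_{\mathcal D_T}[h\ne h']\Big|.$$
Let $\mathcal U_S,\mathcal U_T$ be independent unlabeled i.i.d. samples of size $m'$ from $\mathcal D_S,\mathcal D_T$. We write $\hat d_{\mathcal H\Delta\mathcal H}(\mathcal U_S,\mathcal U_T)$ for the distance between their empirical distributions.

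Logarithms are natural and $\delta\in(0,1)$. As in [4], the named minimizers are assumed to exist. All functions are measurable, including the learner's prediction as a joint function of the sample and the test point. Subject to this, ties may be broken by any rule.

We quote two classical facts.

* **Hoeffding's bounds [8].** If $Y$ takes values in an interval of length $\ell$, then $\mathbb E e^{vY}\le \exp(v\,\mathbb EY+v^2\ell^2/8)$ for all real $v$. A sum of independent variables with values in intervals of lengths $\ell_i$ falls $s>0$ or more below its mean with probability at most $\exp(-2s^2/\sum_i\ell_i^2)$.
* **Sauer's lemma [13].** On any $n\ge0$ points, $\mathcal H$ induces at most $\sum_{k=0}^d\binom nk$ labelings.

Unlabeled data already allow a comparison of source and target risk.

**Theorem 1** *With probability at least $1-\delta$ over $\mathcal U_S,\mathcal U_T$, every $h\in\mathcal H$ satisfies*
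$$|\epsilon_T(h)-\epsilon_S(h)|\le\frac12\hat d_{\mathcal H\Delta\mathcal H}(\mathcal U_S,\mathcal U_T)+\sqrt{\frac{\log(1/\delta)}{m'}}+\lambda .$$

The proof is in Appendix A. The dimension is absent because we only have to rule out that the empirical distance is too small. One pair of hypotheses, chosen before sampling, serves as a witness.

## 3 A Learning Bound by Rejection Sampling

The labeled sample consists of $m$ independent points. For some $0<\beta<1$, there are $\beta m$ points from $\mathcal D_T$ labeled by $f_T$ and $(1-\beta)m$ points from $\mathcal D_S$ labeled by $f_S$. For a fixed $\alpha\in[0,1]$, the learner minimizes
$$\hat\epsilon_\alpha=\alpha\hat\epsilon_T+(1-\alpha)\hat\epsilon_S,$$
whose mean is $\epsilon_\alpha=\alpha\epsilon_T+(1-\alpha)\epsilon_S$.

We analyze this learner with two lemmas, both proved in Appendix B. In them, $X_1,\dots,X_m$ are independent points with arbitrary distributions $P_1,\dots,P_m$ on $\mathcal X$.

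**Lemma 1** *Let $a_i:\mathcal X\times\{0,1\}\to(0,\infty)$ be bounded functions and $\rho_i\ge0$ be numbers such that*
$$\max_b a_i(x,b)\le(1+\rho_i)\min_b a_i(x,b)\qquad\text{for all }x\text{ and }i.$$
*Put $c_i(h)=\mathbb E_{x\sim P_i}\,a_i(x,h(x))$. Then every learner $\hat h=L(X_1,\dots,X_m)$ with values in $\mathcal H$ satisfies*
$$\mathbb E\prod_{i=1}^m\frac{a_i(X_i,\hat h(X_i))}{c_i(\hat h)}\le\Big(1+\sum_{i=1}^m\rho_i\Big)^d .$$

For a fixed hypothesis, the product is a likelihood ratio and has mean one. The lemma limits how much the mean can grow when the hypothesis is chosen after seeing the data. Taking $a_i$ to be an exponential of the loss difference, as in a Chernoff bound, gives the next lemma.

**Lemma 2** *Fix $h_0\in\mathcal H$, labeling functions $f_i:\mathcal X\to[0,1]$, and weights $w_i\ge0$ with sum one. Put*
$$\hat R(h)=\sum_i w_i|h(X_i)-f_i(X_i)|,\qquad R(h)=\mathbb E\hat R(h),\qquad \sigma^2=\sum_iw_i^2.$$
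*If $\hat h$ minimizes $\hat R$ over $\mathcal H$, then with probability at least $1-0.96\,\delta$,*
$$R(\hat h)\le R(h_0)+\sigma\sqrt{2\,(d\log(2m)-\log\delta)}.$$

This leaves a failure probability of $\delta/25$ to spend on Theorem 1. Together they give the main theorem of [4].

**Theorem 2** *Let $\mathcal H$ have VC dimension $d$, let the labeled and unlabeled samples be drawn as above, and let $\hat h$ minimize $\hat\epsilon_\alpha$ over $\mathcal H$. With probability at least $1-\delta$,*
$$
\begin{aligned}
\epsilon_T(\hat h)\le\epsilon_T(h_T^*)&+2\sqrt{\frac{\alpha^2}{\beta}+\frac{(1-\alpha)^2}{1-\beta}}\sqrt{\frac{d\log(2m)-\log\delta}{2m}}\\
&+2(1-\alpha)\left(\frac12\hat d_{\mathcal H\Delta\mathcal H}(\mathcal U_S,\mathcal U_T)+4\sqrt{\frac{2d\log(2m')+\log(4/\delta)}{m'}}+\lambda\right).
\end{aligned}
$$
*The statement remains true when the term $4\sqrt{\cdots}$ is replaced by the smaller quantity $\sqrt{\log(25/\delta)/m'}$.*

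## 4 Learning from Several Sources

Lemma 2 lets every point have its own distribution, so more sources need no new argument. Suppose source $j=1,\dots,N$ has distribution $\mathcal D_j$ and risk $\epsilon_j$, and supplies $\beta_jm>0$ of the $m$ independent labeled points. Fix weights $\alpha_j\ge0$ with sum one, and define
$$\hat\epsilon_{\boldsymbol\alpha}=\sum_j\alpha_j\hat\epsilon_j,\qquad \epsilon_{\boldsymbol\alpha}=\sum_j\alpha_j\epsilon_j,\qquad \mathcal D_{\boldsymbol\alpha}=\sum_j\alpha_j\mathcal D_j,\qquad \gamma_{\boldsymbol\alpha}=\min_{h\in\mathcal H}\{\epsilon_T(h)+\epsilon_{\boldsymbol\alpha}(h)\}.$$

**Theorem 3** *If $\hat h$ minimizes $\hat\epsilon_{\boldsymbol\alpha}$ over $\mathcal H$, then with probability at least $1-\delta$,*
$$\epsilon_T(\hat h)\le\epsilon_T(h_T^*)+2\sqrt{\sum_j\frac{\alpha_j^2}{\beta_j}}\sqrt{\frac{d\log(2m)-\log\delta}{2m}}+2\Big(\gamma_{\boldsymbol\alpha}+\frac12d_{\mathcal H\Delta\mathcal H}(\mathcal D_{\boldsymbol\alpha},\mathcal D_T)\Big).$$

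The proof is in Appendix C.

## 5 Related Work

The displayed bounds of Theorems 2 and 3 are due to Blitzer et al. [4]. The triangle-inequality step (1) below is also theirs, and goes back to Ben-David et al. [3] and Crammer et al. [6]. For the unlabeled samples, [4] invokes a theorem of Kifer et al. [9] and an estimate of the VC dimension of $\mathcal H\Delta\mathcal H$. Appendix A replaces both by one use of Hoeffding's inequality. For the labeled sample, [4] states a two-sided uniform deviation bound, which we neither use nor prove.

The journal version [2] follows the same plan, with the labeled-data term
$$4\sqrt{\frac{\alpha^2}{\beta}+\frac{(1-\alpha)^2}{1-\beta}}\sqrt{\frac{2d\log(2(m+1))+2\log(8/\delta)}{m}}.$$
Zhang et al. [15] and Konstantinov and Lampert [10] prove related bounds for weighted risks through bounded differences, symmetrization and Rademacher complexity. Turning these into VC bounds takes a maximal inequality and Sauer's lemma as well, and leaves the complexity and confidence terms under separate square roots. We know of no earlier complete proof with the constants of [4].

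For unweighted i.i.d. samples, Devroye [7] retains Hoeffding's exponent by enlarging the ghost sample, at the price of evaluating the growth function at $m^2$. Catoni [5] also uses enlarged ghost samples. Portier [12] has recently given short proofs of relative deviation bounds by symmetrizing an exponential moment.

Two ideas in Lemma 1 come from elsewhere. Rejection sampling from a shared stream is the correlated sampling method of Broder, Kleinberg and Tardos, and Holenstein; see [1]. Also, on a finite space the left side of Lemma 1, maximized over learners, is a Shtarkov sum [14]. Such a sum is at most the expected number of distinct outcomes in any coupling. This is the easy direction of a coupling characterization of Makur and Singh [11, Theorem 4]. Our contribution is to count those outcomes with Sauer's lemma and apply the count to weighted risk minimization.

## 6 Conclusion

For binary classes of finite VC dimension, the bound of Blitzer et al. holds with its original constants. It follows from a count of rejection-sampling outcomes, a Chernoff bound and the triangle inequality. The count relies on a hypothesis affecting each point through a single bit. It would be interesting to find an equally short argument for real-valued classes.

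## References

[1] M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. Rivest, and M. Sudan. Optimality of correlated sampling strategies. *Theory of Computing*, 16(12):1–18, 2020.

[2] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. Wortman Vaughan. A theory of learning from different domains. *Machine Learning*, 79:151–175, 2010.

[3] S. Ben-David, J. Blitzer, K. Crammer, and F. Pereira. Analysis of representations for domain adaptation. In *NIPS*, 2006.

[4] J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. Wortman. Learning bounds for domain adaptation. In *NIPS*, 2007.

[5] O. Catoni. Improved Vapnik Cervonenkis bounds. arXiv:math/0410280, 2004.

[6] K. Crammer, M. Kearns, and J. Wortman. Learning from multiple sources. In *NIPS*, 2006.

[7] L. Devroye. Bounds for the uniform deviation of empirical measures. *Journal of Multivariate Analysis*, 12:72–79, 1982.

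[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[9] D. Kifer, S. Ben-David, and J. Gehrke. Detecting change in data streams. In *VLDB*, 2004.

[10] N. Konstantinov and C. Lampert. Robust learning from untrusted sources. In *ICML*, 2019.

[11] A. Makur and J. Singh. Doeblin coefficients and related measures. arXiv:2309.08475, 2023.

[12] F. Portier. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719, 2026.

[13] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

[14] Y. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3), 1987.

[15] C. Zhang, L. Zhang, and J. Ye. Generalization bounds for domain adaptation. arXiv:1304.1574, 2013.

## A Proof of Theorem 1

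Let $D$ and $\hat D$ be half the true and half the empirical distance. By the triangle inequality, $\epsilon_S(h)$ is within $\epsilon_S(h^*)$ of $\Pr_{\mathcal D_S}[h\ne h^*]$, and likewise for the target. These two probabilities differ by at most $D$, so
$$|\epsilon_T(h)-\epsilon_S(h)|\le D+\lambda\qquad\text{for all }h\in\mathcal H.\tag{1}$$

Put $s=\sqrt{\log(1/\delta)/m'}$ and let $0<\eta<s$. Fix a set $A=\{h\neq h'\}$ with $h,h'\in\mathcal H$, and a sign, such that
$$\pm\big(\mathcal D_S(A)-\mathcal D_T(A)\big)\ge D-\eta.$$
The empirical version of the left side is at most $\hat D$. It is a sum of $2m'$ independent terms, each in an interval of length $1/m'$. Hoeffding's inequality therefore gives $\Pr[\hat D<D-s]\le e^{-m'(s-\eta)^2}$. Letting $\eta\to0$ shows that $D\le\hat D+s$ with probability at least $1-\delta$. Substitute this in (1). ∎

## B Proof of the main theorem

### B.1 Proof of Lemma 1

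Rescaling $a_i$ changes neither the assumption nor the conclusion, so suppose $a_i\le1$. For each $i$, draw an infinite row of *proposals* $(X_{ij},\xi_{ij})$, $j\ge1$. Here $X_{ij}\sim P_i$, $\xi_{ij}$ is uniform on $[0,1]$, and all these variables are independent. A hypothesis $h$ *accepts* a proposal if
$$\xi_{ij}\le a_i(X_{ij},h(X_{ij})).$$
Call a proposal *sure* if it would be accepted under both labels, and *contested* if it would be accepted under exactly one. Since $a_i>0$, every row almost surely contains a sure proposal. Let $J(h)\in\{1,2,\dots\}^m$ list the position of the first proposal that $h$ accepts in each row.

**The expectation is a count.** For a fixed vector $\mathbf j=(j_1,\dots,j_m)$, the points $(X_{1j_1},\dots,X_{mj_m})$ are distributed as $(X_1,\dots,X_m)$. Let $h_{\mathbf j}$ be the output of $L$ on these points. Conditioning on them fixes $h_{\mathbf j}$ and leaves the joint law of all other variables unchanged. The event $J(h_{\mathbf j})=\mathbf j$ asks for $j_i-1$ rejections and then an acceptance in each row $i$. Hence
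$$\Pr[J(h_{\mathbf j})=\mathbf j]=\mathbb E\prod_i\big(1-c_i(\hat h)\big)^{j_i-1}a_i(X_i,\hat h(X_i)).$$
Let $M$ be the number of vectors $\mathbf j$ with $J(h_{\mathbf j})=\mathbf j$. Summing the geometric series in each $j_i$ gives
$$\mathbb EM=\mathbb E\prod_i\frac{a_i(X_i,\hat h(X_i))}{c_i(\hat h)}.$$

**The count is small.** Let $K_i$ be the number of contested proposals before the first sure one in row $i$, and let $K=\sum_iK_i$. Given the rows, $J(h)$ is determined by the labels that $h$ assigns to these $K$ points. Every vector counted by $M$ is a value of $J$, so Sauer's lemma gives
$$M\le\sum_{k=0}^d\binom Kk.$$

A proposal in row $i$ is sure with probability $p_i=\mathbb E\min_ba_i(X_i,b)$ and contested with probability $q_i=\mathbb E\max_ba_i(X_i,b)-p_i$. Thus $K_i$ is geometric on $\{0,1,\dots\}$ with mean $r_i=q_i/p_i\le\rho_i$. The rows are independent, so for small $z>0$,
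$$\sum_{k\ge0}z^k\,\mathbb E\binom Kk=\mathbb E(1+z)^K=\prod_i\frac1{1-r_iz}.$$
The coefficient of $z^k$ on the right is the sum of all monomials of degree $k$ in the $r_i$, which is at most $(\sum_ir_i)^k$. Therefore
$$\mathbb EM\le\sum_{k=0}^d\Big(\sum_i\rho_i\Big)^k\le\Big(1+\sum_i\rho_i\Big)^d.\qquad∎$$

### B.2 Proof of Lemma 2

Put $t=\sigma\sqrt{2(d\log(2m)-\log\delta)}$. The claim is trivial if $d=0$, since then $\mathcal H=\{h_0\}$. It is also trivial if $t\ge1$, since risks lie in $[0,1]$. So assume $d\ge1$ and $t<1$. As $\sigma^2\ge1/m$, we get $m>2\log(2m)$, and hence $m\ge5$.

Define
$$g_i(x,b)=|h_0(x)-f_i(x)|-|b-f_i(x)|\in[-1,1],\qquad u_i=\frac{tw_i}{\sigma^2},\qquad v_i=\min(u_i,2).$$
Changing $b$ changes $g_i$ by at most one. Lemma 1 therefore applies with $a_i=e^{v_ig_i}$ and $\rho_i=e^{v_i}-1$. Let $W$ be the product in that lemma.

**$W$ is large when the bound fails.** Let $\mu_i(h)=\mathbb E_{x\sim P_i}\,g_i(x,h(x))$ and $Z_i=g_i(X_i,\hat h(X_i))-\mu_i(\hat h)$. Because $\hat h$ minimizes $\hat R$,
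$$\sum_iw_iZ_i=\hat R(h_0)-\hat R(\hat h)+R(\hat h)-R(h_0)\ge R(\hat h)-R(h_0).$$
Hoeffding's bound gives $\log c_i(h)\le v_i\mu_i(h)+v_i^2/2$ for every $h$. Also $Z_i\le2$, so $v\mapsto vZ_i-v^2/2$ is nonincreasing on $[2,\infty)$. Consequently
$$\log W\ge\sum_i\Big(v_iZ_i-\frac{v_i^2}2\Big)\ge\sum_i\Big(u_iZ_i-\frac{u_i^2}2\Big)=\frac t{\sigma^2}\sum_iw_iZ_i-\frac{t^2}{2\sigma^2}.$$
Thus $R(\hat h)-R(h_0)>t$ implies $W>e^{t^2/(2\sigma^2)}=(2m)^d/\delta$.

**$W$ has small mean.** Apply $e^z\le1+z+z^2$, valid for $|z|\le1$, at $z=v_i-1$. Since $v^2-v$ increases on $[2,\infty)$,
$$e^{v_i}\le e\,(1+v_i^2-v_i)\le e\,(1+u_i^2-u_i).$$
Now $\sum_i(u_i^2-u_i)=(t^2-t)/\sigma^2\le0$, so $\sum_i\rho_i\le(e-1)m$. By Lemma 1 and $m\ge5$,
$$\mathbb EW\le\big(1+(e-1)m\big)^d\le(1.92\,m)^d.$$
Markov's inequality now gives $\Pr[R(\hat h)-R(h_0)>t]\le0.96^d\,\delta\le0.96\,\delta$. ∎

### B.3 Proof of Theorem 2

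Give each target point weight $\alpha/(\beta m)$ and each source point weight $(1-\alpha)/((1-\beta)m)$. In Lemma 2 we then have
$$\hat R=\hat\epsilon_\alpha,\qquad R=\epsilon_\alpha,\qquad\sigma^2=\frac1m\left(\frac{\alpha^2}\beta+\frac{(1-\alpha)^2}{1-\beta}\right).$$
Apply Lemma 2 with $h_0=h_T^*$, and Theorem 1 with $\delta/25$ in place of $\delta$. With probability at least $1-\delta$, both conclusions hold. Since $\epsilon_T-\epsilon_\alpha=(1-\alpha)(\epsilon_T-\epsilon_S)$, on that event
$$
\begin{aligned}
\epsilon_T(\hat h)-\epsilon_T(h_T^*)&\le\epsilon_\alpha(\hat h)-\epsilon_\alpha(h_T^*)+2(1-\alpha)\sup_{h\in\mathcal H}|\epsilon_T(h)-\epsilon_S(h)|\\
&\le\sigma\sqrt{2(d\log(2m)-\log\delta)}+2(1-\alpha)\left(\frac12\hat d_{\mathcal H\Delta\mathcal H}(\mathcal U_S,\mathcal U_T)+\sqrt{\frac{\log(25/\delta)}{m'}}+\lambda\right).
\end{aligned}
$$
This is the stronger form of the theorem. The form stated in [4] follows because $\log(25/\delta)\le16\log(4/\delta)$. ∎

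## C Proof of Theorem 3

Let $h^\circ$ attain $\gamma_{\boldsymbol\alpha}$. Averaging the triangle inequality over the sources shows that $\epsilon_{\boldsymbol\alpha}(h)$ is within $\epsilon_{\boldsymbol\alpha}(h^\circ)$ of $\Pr_{\mathcal D_{\boldsymbol\alpha}}[h\ne h^\circ]$. As in (1), every $h\in\mathcal H$ therefore satisfies
$$|\epsilon_T(h)-\epsilon_{\boldsymbol\alpha}(h)|\le\gamma_{\boldsymbol\alpha}+\frac12d_{\mathcal H\Delta\mathcal H}(\mathcal D_{\boldsymbol\alpha},\mathcal D_T).\tag{2}$$
Give each point of source $j$ weight $\alpha_j/(\beta_jm)$, so that $\sigma^2=\frac1m\sum_j\alpha_j^2/\beta_j$. By Lemma 2 with $h_0=h_T^*$, with probability at least $1-\delta$,
$$\epsilon_{\boldsymbol\alpha}(\hat h)-\epsilon_{\boldsymbol\alpha}(h_T^*)\le\sigma\sqrt{2(d\log(2m)-\log\delta)}.$$
Applying (2) to $\hat h$ and to $h_T^*$ completes the proof. ∎
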